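\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{df}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\rB}{\mathrm B}
\newcommand{\fS}{f_{\cS}}
\newcommand{\fT}{f_{\cT}}
\newcommand{\nS}{n_{\cS}}
\newcommand{\nT}{n_{\cT}}
\newcommand{\bS}{\beta_{\cS}}
\newcommand{\bT}{\beta_{\cT}}
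\newcommand{\bl}{\beta_{\mathrm{loc}}}
\newcommand{\ds}{d_\star}
\newcommand{\Hol}{\textup{H\"ol}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Sharp rates for localized transfer learning]{Sharp minimax rates and level-set rigidity in tessellation localized transfer learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the local linear transfer model of Halconruy, Bobbia and Lejamtel, the target regression function is locally an affine function of the source regression function, up to a remainder of order $1+\bl$. We determine the minimax risk of this model up to constant factors, for all smoothness exponents and all sample sizes. The rate is often polynomially faster than the known upper bound. When $\bl>0$ the target must follow the level sets of the source, and for a smooth source this replaces the dimension $d$ by an explicit effective dimension $\ds\in[1,d]$. The formula for $\ds$ changes when the smoothness of the source reaches $d$, and $\ds$ tends to $1$ as this smoothness grows. We also find the exact cost of a growing number of cells, and characterize when source observations improve the rate. One estimator attains all these rates without logarithmic factors, knowledge of the exponents, or conditions on local Gram matrices.
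\end{abstract}

\maketitle

\section{Introduction}

Transfer learning uses observations from a source task to make up for a shortage of observations from a target task \cite{PY}. Whether it helps depends on how the two tasks are related, and this relation may change from one region of the covariate space to another. Reeve, Cannings and Samworth \cite{RCS} modelled such changes in classification by attaching a transfer function to each leaf of a decision tree.

Halconruy, Bobbia and Lejamtel \cite{HBL} brought this point of view to regression on $[0,1]^d$. In their \textbf{local linear transfer model}, the source and target regression functions $\fS$ and $\fT$ have H\"older exponents $\bS$ and $\bT$, and on each of the $L$ cells of a tessellation
\[
\fT(x)-\fT(x')=a(x')\big(\fS(x)-\fS(x')\big)+O(|x-x'|^{\gamma}),\qquad \gamma=1+\bl\in[1,2].
\]
With $\nS$ source and $\nT$ target observations and the best mesh, their main upper bound on the squared error is, up to logarithms,
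\begin{equation}\label{eq:old}
\nS^{-\frac{2\bS}{2\bS+d}}+\nT^{-\frac{2\gamma}{2\gamma+d}}.
\end{equation}
Selecting the tessellation from the data adds a term of order at least $\nT^{-1/2}$ to this bound. They state a lower bound in the case $\bS=\bT$.

\medskip\noindent
In this work we compute the minimax risk of the model. Put
\[
\alpha=\bT\vee\gamma,\qquad \beta=\bS\vee\bT .
\]
We call \textbf{rigid} the regime in which $\bl>0$ and $\bS>\alpha$, and define the \textbf{effective dimension}
\begin{equation}\label{eq:dstar}
\ds=\begin{cases}
d&\text{outside the rigid regime},\\[2pt]
\alpha d/\bS&\text{in the rigid regime, if }\bS\le d,\\[2pt]
1+(d-1)\dfrac{\alpha-1}{\bS-1}&\text{in the rigid regime, if }\bS>d.
\end{cases}
\end{equation}
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, for all $\nS\ge0$ and $1\le L\le\nT$, the minimax risk is of order
\begin{equation}\label{eq:rate}
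\Psi=(\nS+\nT)^{-\frac{2\beta}{2\beta+d}}
+\nT^{-\frac{2\alpha}{2\alpha+\ds}}
+\Big(\frac{L^{1-1/d}}{\nT}\Big)^{\frac{2\alpha}{2\alpha+1}}
+\frac L{\nT}.
\end{equation}
Here the target may jump between cells. For a fixed tessellation only the first two terms matter, and they also give the minimax rate for globally H\"older targets, which is the setting of \cite{HBL}.

The main finding is the value of $\ds$. When $d\ge2$, we have $\ds<d$ throughout the rigid regime. For example, if $d=\bS=7$, $\bl=1$ and $\bT\le2$, the rate is $\nT^{-2/3}$, whereas \eqref{eq:old} is at best $\nT^{-4/11}$. The reason is that a remainder of order $\gamma>1$ forces $\nabla\fT=a\nabla\fS$, so that $\fT$ is constant on each connected piece of a regular level set of $\fS$. This does not make $\fT$ a function of $\fS$, since a level set can have infinitely many components. We show that the target is nevertheless determined, to a given accuracy, by its values on a sparse family of short curves placed at many scales, and that this family can be built from an approximation of the source.

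Formula \eqref{eq:rate} also shows that, for a fixed tessellation, source \emph{observations} improve the rate if and only if $\beta<\gamma$ and $\nS\gg\nT$. The gain in the rigid regime comes from the existence of a smooth source and is available from target data alone. Finally, selection among a finite set $\cH$ of tessellations costs only $\log|\cH|/\nT$. Our results also correct the lower bound stated in \cite{HBL}; see Remark~\ref{rem:compare}.

\subsection{Related work}
Three lines of research are relevant, besides \cite{HBL} and \cite{RCS}.

\medskip\noindent\textit{\underline{Nonparametric transfer in regression.}}
Rates made of a source term and a term for learning the correction are familiar when the correction is a smooth offset or a prescribed transformation \cite{WOSP,DKSP,LR}. Cai and Pu \cite{CP} assume that $\fT-\fS$ is close to a polynomial. They discovered that the larger smoothness can then be combined with the larger sample size, and the first term of \eqref{eq:rate} is the same phenomenon. Recent work treats black-box predictors \cite{LZ,Zhou} and deep networks \cite{Ren}. To our knowledge, the effective dimension \eqref{eq:dstar} has not appeared in this literature.

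\medskip\noindent\textit{\underline{Composite functions and model selection.}}
Global compositions $g\circ f$ are studied by Juditsky, Lepski and Tsybakov \cite{JLT} and by Baraud and Birg\'e \cite{BB}, and nonlinear index models in \cite{KKN,WM}. From \cite{BB} we take the idea of discretizing the inner function and attaching a linear space to each point of the net. Our selection rule combines Barron's complexity regularization \cite{Barron} with the discretized models of Birg\'e \cite{Birge}.

\medskip\noindent\textit{\underline{Geometry of level sets.}}
The space of components of level sets was studied by Kronrod \cite{Kronrod} and Vitushkin \cite{Vit}. We use Yomdin's method \cite{Y83,Y85,YC}, which replaces a smooth function by its Taylor polynomials on small balls and applies semialgebraic geometry to them. A multiscale version is used in \cite{BPP} to count oscillations. Curves that meet every component of every level set are the roadmaps of real algebraic geometry \cite{Canny}. These works describe the function $\fS$ itself. What we need is an approximation theorem for all functions that follow its level sets, stable under perturbation of $\fS$.

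\subsection{Organization of the paper}
Section~\ref{sec:setting} presents the model and the estimator. Section~\ref{sec:risk} states the approximation theorem (Theorem~\ref{thm:approx}), the upper bound (Theorem~\ref{thm:upper}) and the lower bound (Theorem~\ref{thm:lower}). Section~\ref{sec:examples} works out two examples and Section~\ref{sec:conclusion} discusses limitations. The proofs are in the appendices.

\section{Problem formulation and algorithm}\label{sec:setting}

\subsection{Statistical setting}
We observe independent pairs $(X_i,Y_i)\in[0,1]^d\times\R$, indexed by disjoint sets $\cS$ and $\cT$ of sizes $\nS\ge0$ and $\nT\ge1$, with
\[
Y_i=\fS(X_i)+\xi_i\quad(i\in\cS),\qquad Y_i=\fT(X_i)+\xi_i\quad(i\in\cT).
\]
We estimate $\fT$ in the squared norm $\|\cdot\|_2^2$ of $L^2([0,1]^d,dx)$. Under Assumption~\ref{ass:design} below, this loss is equivalent to the excess prediction risk. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the essential supremum, and $\N=\{1,2,\dots\}$. Two constants $M\ge1$ and $K\ge2^d$ are fixed throughout.

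\begin{df}[Admissible tessellation]\label{def:tess}
A family $H=(\cA_\ell)_{1\le\ell\le L}$ of disjoint open convex polytopes, called cells, is an admissible tessellation if the union of their closures is $[0,1]^d$ and each cell has at most $K$ vertices and diameter at most $KL^{-1/d}$. We write $H_0$ for the tessellation with one cell.
\end{df}

Every fixed partition into convex polytopes is admissible for some $K$.

\begin{ass}[Local linear transfer]\label{ass:transfer}
Let $\bl\in[0,1]$ and $\gamma=1+\bl$. For every cell $\cA$ of $H$ and every $x'\in\cA$ there is $a(x')\in[-M,M]$ such that
\begin{equation}\label{eq:transfer}
\big|\fT(x)-\fT(x')-a(x')\big(\fS(x)-\fS(x')\big)\big|\le M|x-x'|^{\gamma}\qquad\text{for all }x\in\cA .
\end{equation}
\end{ass}

\begin{rem}[On the transfer assumption]
This is Assumption~2 of \cite{HBL}, whose intercept equals $\fT(x')$, as one sees by taking $x=x'$. The bound on the slope is the constant $A_{\max}$ of \cite[Theorem~5]{HBL}. Without it the model permits no gain at all: any $C^\infty$ target could be paired with the source $\tau\fT$, for arbitrarily small $\tau>0$.
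\end{rem}

\subsection{Algorithm}
The estimator uses one selection rule, first on the source sample and then on the target sample.

\begin{algo}[Penalized least squares]\label{alg:select}
The input is a sample of size $n$, a bound $B$, and a countable family of finite-dimensional spaces $V_m\subset L^2([0,1]^d)$ with weights $\Delta_m$ such that $\sum_me^{-\Delta_m}\le1$. Let $D_m=1\vee\dim V_m$. Let $G_m$ be a maximal subset of $\{g\in V_m:\|g\|_\infty\le B\}$ whose points are more than $\sqrt{D_m/n}$ apart in $\|\cdot\|_2$. The output is $\wh g$, where $(\wh m,\wh g)$ minimizes
\[
\sum_{i}\big(Y_i-g(X_i)\big)^2+\mathfrak p\,(D_m+\Delta_m)
\]
over all $m$ and all $g\in G_m$. The constant $\mathfrak p$ is given by Lemma~\ref{lem:oracle}.
\end{algo}

The minimum exists because each $G_m$ is finite and only finitely many weights lie below any level. Ties are broken by a fixed enumeration.

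Let $\cH$ be a countable collection of admissible tessellations, with weights $\Delta_H$ such that $\sum_He^{-\Delta_H}\le1$. For finite $\cH$ one can take $\Delta_H=\log|\cH|$. For $j\in\N$, let $H^{(j)}$ be the set of nonempty intersections of a cell of $H$ with an open dyadic cube of side $2^{-j}$.

\begin{algo}[Transfer estimator]\label{alg:main}\

\noindent\textbf{Step 1: Source estimators.}
Let $H\in\cH$ and $k\in\N$. For each $R\in H^{(k)}$, apply Algorithm~\ref{alg:select} to $(X_i,Y_i\one_R(X_i))_{i\in\cS}$, with $B=2M$ and the single space $\{p\one_R:p\text{ affine}\}$, of weight $0$. Let $\wh f_{\cS}^{H,k}$ be the sum of the outputs over $R$. If $\nS=0$, set it to zero.

\smallskip\noindent\textbf{Step 2: Candidate spaces.}
For each $H\in\cH$, form three families.
\begin{itemize}
\item[(P)] For $j,m\in\N$: the functions that are polynomials of degree less than $m$ on each $R\in H^{(j)}$. The weight is $\Delta_H+j+m+2$.
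\item[(T)] For $j\le k$ in $\N$: the functions of the form $a_R\wh f_{\cS}^{H,k}+b_R$ on each $R\in H^{(j)}$. The weight is $\Delta_H+j+k+2$.
\item[(L)] For $k\in\N$, $\nu,s\in k^{-1}\N$ with $1<\nu<s$, and $f_0\in\cN_{s,k}$: the level-set space $V(H,\nu,s,2^{-k},f_0)$ of Theorem~\ref{thm:approx}. Here $\cN_{s,k}$ is a smallest subset of the H\"older ball $\Hol(s,\sqrt dM;[0,1]^d)$ that is a $2^{-k}$-net of this ball for $\|\cdot\|_\infty$. The weight is $\Delta_H+k(1+\nu+s)+\log|\cN_{s,k}|+2$.
\end{itemize}

\noindent\textbf{Step 3: Selection.}
Apply Algorithm~\ref{alg:select} to the target sample, with all these spaces and $B=4M^2$. Call the output $\wh f_{\cT}$.
\end{algo}

Each family contributes at most $e^{-2}$ to $\sum_me^{-\Delta_m}$, so the weights are valid. Family (T) consists of the cellwise affine corrections used in \cite{HBL}. Family (L) is the new ingredient.

\section{Risk bounds for the transfer estimator}\label{sec:risk}

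\subsection{Assumptions}

\begin{ass}[Design]\label{ass:design}
Within each sample the $X_i$ have a common density. Both densities take values in $[p_{\min},p_{\max}]\subset(0,\infty)$.
\end{ass}

For $s>0$, $m=\lceil s\rceil-1$ and a convex set $E$, let $\Hol(s,M;E)$ be the set of $C^m$ functions on $E$ whose partial derivatives of orders $0,\dots,m$ are bounded by $M$, those of order $m$ being $(s-m)$-H\"older with constant $M$.

\begin{ass}[Regularity]\label{ass:reg}
We have $\fS\in\Hol(\bS,M;[0,1]^d)$, and $\fT\in\Hol(\bT,M;\cA)$ for each cell $\cA$ of $H$, where $\bS,\bT>0$.
\end{ass}

\begin{ass}[Noise]\label{ass:noise}
For some $\sigma>0$ and all $i$, $\E[\xi_i\mid X_i]=0$ and $\E[e^{|\xi_i|/\sigma}\mid X_i]\le2$.
\end{ass}

As is customary, our H\"older balls also bound the lower-order derivatives, and the noise condition is conditional on the design. We do not use the Gram matrix, cell mass and effective sample size conditions of \cite{HBL}.

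Let $\cF(H)$ be the set of pairs $(\fS,\fT)$ satisfying Assumptions~\ref{ass:transfer} and~\ref{ass:reg}. Let $\cF^{\rm c}(H)$ be the subset on which $\fT\in\Hol(\bT,M;[0,1]^d)$. Then
\begin{equation}\label{eq:incl}
\cF^{\rm c}(H_0)\subset\cF^{\rm c}(H)\subset\cF(H).
\end{equation}
The minimax class of \cite{HBL} corresponds to $\cF^{\rm c}(H)$ if their transfer inequality is read cell by cell, as their text indicates. It corresponds to $\cF^{\rm c}(H_0)$ if the inequality is required for all pairs of points, as it is displayed. The class $\cF(H)$ also allows jumps between cells.

Constants, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $d,K,M$, the three exponents, and the design and noise constants. They do not depend on $\nS,\nT,L,H$ or $\cH$ unless this is stated.

\subsection{Nonasymptotic risk upper bounds}

\subsubsection{Approximation in the rigid regime}
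For $1<\nu<s$ define
\[
\kappa(\nu,s)=\max\Big\{\frac ds,\ \frac1\nu+\Big(1-\frac1\nu\Big)\frac{d-1}{s-1}\Big\}.
\]
The two entries are the values of $x\mapsto x+(1-x)\frac{d-1}{s-1}$ at $1/s$ and at $1/\nu$. The maximum is therefore the first entry if $s\le d$ and the second if $s\ge d$. In the rigid regime, $\ds=\alpha\,\kappa(\alpha,\bS)$.

\begin{thm}[Level-set spaces]\label{thm:approx}
Let $H$ be an admissible tessellation with $L$ cells, let $1<\nu<s$ and $\eta\in(0,1]$, and let $f_0\in\Hol(s,\sqrt dM;[0,1]^d)$. There is a linear space $V=V(H,\nu,s,\eta,f_0)$ of bounded Borel functions, with
\begin{equation}\label{eq:dim}
\dim V\le C\big(\eta^{-\kappa(\nu,s)}+L^{1-1/d}\eta^{-1/\nu}+L\big),
\end{equation}
that has the following property. Let $f\in\Hol(s,\sqrt dM;[0,1]^d)$ satisfy $\|f-f_0\|_\infty\le\eta$, let $M_1\ge1$, and let $u$ be a function such that
\begin{enumerate}[(i)]
\item on each cell, $u$ is differentiable and $\nabla u=a\nabla f$ for a function $a$ with $|a|\le M$;
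\item for every $h>0$, on each subset of a cell with diameter at most $h$, $u$ is uniformly within $M_1h^\nu$ of a polynomial of degree less than $s$.
\end{enumerate}
Then $\|u-g\|_\infty\le CM_1\eta$ for some $g\in V$. The constant $C$ depends only on $d,K,M,s$, and stays bounded when $s$ ranges over a compact subset of $(m,m+1]$, $m\in\N$.
\end{thm}

Under (ii) alone the dimension would have to be of order $\eta^{-d/\nu}$. The theorem places no restriction on the critical points of $f$.

\subsubsection{Risk of the selected estimator}

\begin{thm}[Adaptive upper bound]\label{thm:upper}
Suppose that Assumptions~\ref{ass:design} and~\ref{ass:noise} hold. For all $\bS,\bT>0$, $\bl\in[0,1]$ and $\nS\ge0$, and every $H\in\cH$ with $L\le\nT$ cells, the estimator of Algorithm~\ref{alg:main} satisfies
\[
\sup_{(\fS,\fT)\in\cF(H)}\E\|\wh f_{\cT}-\fT\|_2^2\lesssim\Psi+\frac{\Delta_H}{\nT},
\]
where $\Psi$ is defined in \eqref{eq:rate}. The estimator does not depend on $\bS,\bT,\bl$ or on which $H\in\cH$ is the true tessellation.
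\end{thm}

\subsection{Minimax lower bound in the local linear transfer model}
Fix design densities satisfying Assumption~\ref{ass:design}. Let the noise be $N(0,\sigma_0^2)$, with $\sigma_0>0$, and independent of the design. For a class $\cF$ of pairs, write
\[
\mathfrak R(\cF)=\inf_{\wh f}\sup_{(\fS,\fT)\in\cF}\E\|\wh f-\fT\|_2^2 ,
\]
where the infimum runs over all estimators based on both samples.

\begin{thm}[Lower bound]\label{thm:lower}
For all $\bS,\bT>0$, $\bl\in[0,1]$ and $\nS\ge0$, and every admissible $H$ with $L\le\nT$ cells,
\[
\mathfrak R(\cF^{\rm c}(H_0))\gtrsim(\nS+\nT)^{-\frac{2\beta}{2\beta+d}}+\nT^{-\frac{2\alpha}{2\alpha+\ds}}
\qquad\text{and}\qquad
\mathfrak R(\cF(H))\gtrsim\Psi .
\]
\end{thm}

\noindent\textbf{Minimax optimality.}
Taking $\cH=\{H\}$ and $\Delta_H=0$ in Theorem~\ref{thm:upper} gives $\mathfrak R(\cF(H))\asymp\Psi$. The next two statements concern globally H\"older targets.

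\begin{cor}[Fixed tessellation]\label{cor:fixed}
Let $H$ be admissible with $L\le\nT$ cells. For each of the three classes $\cF$ in \eqref{eq:incl}, with constants that may depend on $L$,
\[
\mathfrak R(\cF)\asymp(\nS+\nT)^{-\frac{2\beta}{2\beta+d}}+\nT^{-\frac{2\alpha}{2\alpha+\ds}} .
\]
As $\nT\to\infty$, this is of smaller order than its value at $\nS=0$ if and only if $\beta<\gamma$ and $\nS/\nT\to\infty$.
\end{cor}

\begin{proof}
Since $\ds\ge1$, the last two terms of $\Psi$ are at most $L$ times the second. The rate follows from \eqref{eq:incl} and Theorems~\ref{thm:upper} and~\ref{thm:lower}. If $\beta\ge\gamma$, then $\beta\ge\alpha$ and $\ds\ge\alpha d/\beta$, so the second term dominates for every $\nS$. If $\beta<\gamma$, the second term is $\nT^{-2\gamma/(2\gamma+d)}=o(\nT^{-2\beta/(2\beta+d)})$.
\end{proof}

\begin{cor}[Growing tessellation]\label{cor:growing}
If $\bS\le\bT=\beta$, then, uniformly over admissible $H$ with $L\le\nT$ cells,
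\[
\mathfrak R(\cF^{\rm c}(H))\asymp(\nS+\nT)^{-\frac{2\beta}{2\beta+d}}+\nT^{-\frac{2\alpha}{2\alpha+d}}+\min\Big\{\frac L{\nT},\,\nT^{-\frac{2\beta}{2\beta+d}}\Big\}.
\]
\end{cor}

\begin{rem}[Comparison with the earlier lower bound]\label{rem:compare}
For $\bS=\bT=\beta$, Theorem~5 of \cite{HBL} states a lower bound of order $L/\nT+\Delta_{\min}^{2\gamma}+\nS^{-2\beta/(2\beta+d)}$, where $\Delta_{\min}$ is the smallest cell diameter. This cannot hold for all sample sizes. With $H$ and $\nS$ fixed it does not tend to zero as $\nT\to\infty$, although the target sample alone yields a consistent estimator. Corollary~\ref{cor:growing} gives the correct expression. The two agree for quasi-uniform cells when $\beta\le\gamma$, $\nS\ge\nT$ and $L\asymp\nT^{d/(2\gamma+d)}$.
\end{rem}

\begin{rem}[On the effective dimension]
The least favourable sources explain \eqref{eq:dstar}. Take a source made of $r^{-d}$ radial bumps of width $r$ and height $r^{\bS}$. On each bump, the target can oscillate with amplitude $\eps$ on concentric shells. Its smoothness allows about $r\eps^{-1/\alpha}$ shells, and the bound on the slope allows about $r^{\bS}/\eps$. This gives
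\[
r^{-d}\min\{r^{\bS}/\eps,\ r\eps^{-1/\alpha}\}
\]
free parameters, for $\eps^{1/\bS}\le r\le1$. The maximum over $r$ is $\eps^{-\ds/\alpha}$. It is attained at the smallest $r$ if $\bS\le d$, and at an intermediate scale if $\bS>d$. The threshold $\bS=d$ is also that of Sard's theorem. Theorem~\ref{thm:approx} shows that no other geometry, and no mixture of scales, is worse.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Effect of the source smoothness}
Take $d=7$, the dimension of the Abalone data analysed in \cite{HBL}, with $\bl=\bT=1$ and a fixed tessellation. The table lists the exponent $e$ in the rate $\nT^{-e}$.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$\bS$&$1$&$2$&$4$&$7$&$13$&$\to\infty$\\
\midrule
$\ds$&$7$&$7$&$7/2$&$2$&$3/2$&$1$\\
Bound \eqref{eq:old}, unlimited source data&$4/11$&$4/11$&$4/11$&$4/11$&$4/11$&$4/11$\\
Minimax, unlimited source data&$4/11$&$4/11$&$8/15$&$2/3$&$8/11$&$4/5$\\
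Minimax, no source data&$2/9$&$4/11$&$8/15$&$2/3$&$8/11$&$4/5$\\
\bottomrule
\end{tabular}
\end{center}
The exponent is discontinuous in $\bl$. With $d=\bS=7$ and $\bT=1$, it equals $2/3$ for every $\bl>0$ and $2/9$ for $\bl=0$.

\subsection{Unknown decision trees}
Let $\cH$ consist of all admissible tessellations obtained by repeatedly cutting a box in half along a coordinate. At most $(4d)^L$ of them have $L$ cells, so we may take $\Delta_H=L\log(8d)$. Then $\Delta_H/\nT\lesssim\Psi$, and Algorithm~\ref{alg:main} attains the same rate as if the tree and the exponents were known.

\section{Conclusion and prospects}\label{sec:conclusion}
The minimax risk of the local linear transfer model is of order \eqref{eq:rate}. Source observations help when both regression functions are rougher than the remainder of the transfer relation. A smooth source helps in another way, by lowering the effective dimension of the target.

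Some questions remain. The estimator searches over nets of H\"older balls, so it is a statistical benchmark and not a practical procedure. The cells are polytopes, and the constants $M,\sigma,p_{\min}$ are taken as known. For globally H\"older targets with $\bS>\bT$ and $L\to\infty$, we have the upper bound $\Psi$ but do not claim that its last two terms are sharp. It would also be useful to know how much source observations add in the rigid regime when the source has few critical points.

\appendix

\section*{Notation for the appendices}
\begin{center}
\begin{tabular}{ll}
\toprule
$\rB(z,r)$, $\rB_r$&Closed Euclidean balls of radius $r$, centred at $z$ and at $0$\\
$\Pi_q$&Polynomials on $\R^d$ of degree at most $q$\\
$Q$, $\Omega$&The cubes $[-1,1]^d$ and $[-2,2]^d$\\
$r_j$&$2^{-j}$\\
$C$&A constant that may change from line to line\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminary results}

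\subsection{An oracle inequality}
The following lemma is of a standard type \cite{Barron,Birge}. We include the proof because we need a version without logarithms for unbounded noise.

\begin{lem}\label{lem:oracle}
Let $(X_i,Y_i)_{i\le n}$ be independent, with $Y_i=f(X_i)+\xi_i$ and $\|f\|_\infty\le B$, and let Assumptions~\ref{ass:design} and~\ref{ass:noise} hold. There is $\mathfrak p=\mathfrak p(B,\sigma,p_{\min})$ for which the output of Algorithm~\ref{alg:select} satisfies
\[
\E\|\wh g-f\|_2^2\le C\inf_m\Big\{\inf_{g\in V_m,\ \|g\|_\infty\le B}\|g-f\|_2^2+\frac{D_m+\Delta_m}n\Big\},
\]
with $C=C(B,\sigma,p_{\min},p_{\max})$.
\end{lem}

\begin{proof}
For $\|g\|_\infty\le B$, put $\delta_i=(g-f)(X_i)$,
\[
Z_i=(Y_i-g(X_i))^2-\xi_i^2=\delta_i^2-2\xi_i\delta_i,\qquad Z(g)=\sum_iZ_i .
\]
Then $\E Z_i=\E\delta_i^2$, $|\delta_i|\le2B$ and $|Z_i|\le2|\delta_i|(B+|\xi_i|)$. Hence $\E[Z_i^2e^{\lambda|Z_i|}]\le C\E\delta_i^2$ for $0<\lambda\le1/(8B\sigma)$. Since $e^{-x}\le1-x+x^2e^{|x|}/2$, a small enough $\lambda=\lambda(B,\sigma)$ gives $\E e^{-\lambda Z_i}\le1-\lambda\E\delta_i^2/2$. With $c=\lambda p_{\min}/4$, we obtain
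\[
\E e^{-\lambda Z(g)}\le e^{-2cn\|g-f\|_2^2}.
\]
Project $f$ orthogonally on $V_m$ and compare volumes: at most $(2t+1)^{D_m}$ points of $G_m$ are within $t\sqrt{D_m/n}$ of $f$. Therefore
\[
\sum_{g\in G_m}e^{-cn\|g-f\|_2^2}\le\sum_{t\in\N}\big((2t+1)e^{-c(t-1)^2}\big)^{D_m}\le e^{C_1D_m}
\]
for some $C_1=C_1(c)\ge1$. It follows that
\[
\Xi=\sum_m\sum_{g\in G_m}\exp\big(cn\|g-f\|_2^2-\lambda Z(g)-C_1(D_m+\Delta_m)\big)
\]
has expectation at most $1$. Set $\mathfrak p=C_1/\lambda$. Keep only the term $(\wh m,\wh g)$ in $\Xi$ and use its minimality. For every $m$ and $g\in G_m$ this gives
\[
cn\|\wh g-f\|_2^2\le\lambda Z(g)+C_1(D_m+\Delta_m)+\log\Xi .
\]
Take expectations, using $\log\Xi\le\Xi-1$ and $\E Z(g)\le np_{\max}\|g-f\|_2^2$. To conclude, note that by maximality every $g\in V_m$ with $\|g\|_\infty\le B$ is within $\sqrt{D_m/n}$ of $G_m$.
\end{proof}

\subsection{First consequences of the transfer assumption}

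\begin{lem}\label{lem:basic}
Let $(\fS,\fT)\in\cF(H)$.
\begin{enumerate}[(a)]
\item On each subset of a cell with diameter at most $h$, $\fT$ is uniformly within $Ch^{\alpha\wedge\beta}$ of a polynomial of degree less than $\alpha\wedge\beta$.
\item If $\gamma>1$ and $\bS>1$, then $\fT$ is differentiable on each cell and $\nabla\fT=a\nabla\fS$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $\alpha\wedge\beta=\bT\vee(\bS\wedge\gamma)$. Fix a point $x'$ of the subset. If $\alpha\wedge\beta=\bT$, use the Taylor polynomial of $\fT$ at $x'$, which is legitimate because the cell is convex. Otherwise, replace $\fS$ in \eqref{eq:transfer} by its Taylor polynomial of degree $\lceil\bS\wedge\gamma\rceil-1$ at $x'$.

(b) The function $\fS$ is differentiable, and the right side of \eqref{eq:transfer} is $o(|x-x'|)$.
\end{proof}

Let $F$ be a Lipschitz function on a convex set $E$. We say that $u$ is \emph{dominated by $F$ on $E$} if
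\begin{equation}\label{eq:dom}
|u(c(1))-u(c(0))|\le M\int_0^1|(F\circ c)'(t)|\,dt\qquad\text{for every Lipschitz path }c:[0,1]\to E.
\end{equation}
This property is preserved when $u$ and $F$ are multiplied by the same constant or precomposed with the same Lipschitz map.

\subsection{Dominated functions on one ball}
In this subsection $P\in\Pi_q$, and $N$ and $C$ depend only on $d$ and $q$. The semialgebraic facts that we use are collected in Lemma~\ref{lem:tame}. Part (a) of the next lemma is Yomdin's quantitative Sard lemma \cite{Y83}.

\begin{lem}[Near-critical levels]\label{lem:singular}\
\begin{enumerate}[(a)]
\item For $A\ge1$, the set of numbers within distance $A$ of $P(\{y\in\rB_3:|\nabla P(y)|\le A\})$ is covered by at most $CA$ closed intervals of length one.
\item For $b\in\R$, the set $\rB_1\cap P^{-1}([b,b+1])$ has at most $N$ connected components. If $F\in C^1(\rB_3)$, $|\nabla(F-P)|\le2$ and $u$ is dominated by $F$ on $\rB_3$, then $u$ oscillates by at most $3NM$ on each component.
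\end{enumerate}
\end{lem}

\begin{proof}
(a) By Lemma~\ref{lem:tame}(a), the set $\{y\in\rB_3:|\nabla P(y)|\le A\}$ has at most $N$ components, and any two points of a component are joined in it by a path of length at most $N$. So $P$ oscillates by at most $NA$ on each component.

(b) Apply Lemma~\ref{lem:tame}(a) to the graph $\{(x,P(x)-b):x\in\rB_1,\ 0\le P(x)-b\le1\}\subset\R^{d+1}$. Two points of a component are then joined by a path $c$ of length at most $N$ with $\int|(P\circ c)'|\le N$. Hence $\int|(F\circ c)'|\le3N$.
\end{proof}

Away from near-critical levels, a dominated function can be read off a few short curves. These curves do not depend on the dominating function $F$, which is what makes the construction stable. Define
\[
W_P=\big\{x\in\rB_1:\ |\nabla P(y)|>14\text{ whenever }|y-x|\le1\text{ and }|P(y)-P(x)|\le14\big\}.
\]

\begin{lem}[Regular levels]\label{lem:regular}
Let $F_0$ be continuous on $\rB_3$ with $|F_0-P|\le1$. The set $W_P$ has a partition into at most $N$ Borel sets $U$. To each $U$ one can attach a union $\Gamma_U\subset\rB_2$ of three curves, of total length at most $N+1$, such that:
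\begin{enumerate}[(a)]
\item $F_0(U)\subset F_0(\Gamma_U)$;
\item if $F\in C^1(\rB_3)$, $|F-P|\le2$, $|\nabla(F-P)|\le2$ and $u$ is dominated by $F$ on $\rB_3$, then
\[
|u(x)-u(y)|\le M|F(x)-F(y)|
\]
for all $x\in U$ and $y\in\Gamma_U$ with $|F_0(x)-F_0(y)|\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
By the Tarski--Seidenberg theorem, the sets $W_P$ form a semialgebraic family indexed by the coefficients of $P$. Take the partition given by Lemma~\ref{lem:tame}(b). For each of its sets $U$, the intersection $U\cap P^{-1}(I)$ is connected for every interval $I$, and there is a curve $\Gamma_U^0\subset U$ of length at most $N$ with $P(\Gamma_U^0)=P(U)$.

\smallskip\noindent\underline{\textit{Step 1: The flow.}}
Let $\Phi_t$ be the flow of the smooth vector field $\nabla P/|\nabla P|^2$ on $\{\nabla P\ne0\}$, so that $P(\Phi_tx)=P(x)+t$. Let $x\in W_P$. As long as $|t|\le14$ and the trajectory stays in $\rB(x,1)$, we have $|\nabla P(\Phi_tx)|>14$, and the speed is less than $1/14$. Hence the trajectory exists and stays in $\rB(x,1)\subset\rB_2$ for all $|t|\le14$. For $F$ as in (b),
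\begin{equation}\label{eq:mono}
\frac d{dt}F(\Phi_tx)\ge1-\frac2{14}>0,\qquad x\in W_P,\ |t|\le14 .
\end{equation}

\noindent\underline{\textit{Step 2: The curves.}}
Choose $e_-,e_+\in\Gamma_U^0$ with $P(e_-)\le\inf P(U)+1$ and $P(e_+)\ge\sup P(U)-1$. Let $\Gamma_U$ be the union of $\Gamma_U^0$ and the two arcs $\{\Phi_te_\pm:|t|\le3\}$, each of length at most $6/14$. The set $\Gamma_U$ is connected, so $F_0(\Gamma_U)$ is an interval. It contains $F_0(\Phi_3e_+)\ge\sup P(U)+1$ and $F_0(\Phi_{-3}e_-)\le\inf P(U)-1$. This proves (a).

\smallskip\noindent\underline{\textit{Step 3: Projection on a level set of $F$.}}
Let $x,y$ be as in (b), and put $b=P(x)$ and $v=F(y)$. Then $|P(y)-b|\le3$ and $|v-b|\le5$. Write $y=\Phi_{t_0}y'$ with $y'\in U$ and $|t_0|\le3$. Both $x$ and $y'$ belong to the connected set
\[
U'=U\cap P^{-1}([b-6,b+6]).
\]
For $z\in U'$ we have $F(\Phi_{14}z)\ge b+6$ and $F(\Phi_{-14}z)\le b-6$. By \eqref{eq:mono} there is a unique $\tau(z)\in(-14,14)$ with $F(\Phi_{\tau(z)}z)=v$, and $\tau$ is continuous. Thus
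\[
\Sigma=\{\Phi_{\tau(z)}z:z\in U'\}
\]
is a connected subset of $\{F=v\}\cap\rB_2$. It contains $y$ and $x^\ast=\Phi_{\tau(x)}x$.

By \eqref{eq:mono}, $\nabla F\ne0$ on $\Sigma$. Near each point of $\Sigma$, the set $\{F=v\}$ is therefore a $C^1$ graph over a ball, and $u$ is constant on this graph by \eqref{eq:dom}. So $u$ is locally constant on $\Sigma$, and $u(y)=u(x^\ast)$. Finally, $F$ is monotone along the trajectory from $x$ to $x^\ast$, so \eqref{eq:dom} gives $|u(x)-u(x^\ast)|\le M|F(x)-v|$.
\end{proof}

\section{Proofs of Section 3.2: Upper bounds}

\subsection{The multiscale construction}
We first approximate on $Q$ functions defined on the larger cube $\Omega$, so that the boundary plays no role.

\begin{prop}\label{prop:multi}
Let $s>1$, $w>0$, and let $q\ge1$ and $J\ge2$ be integers. Let $F_0\in C^1(\Omega)$. Suppose that for all $z\in Q$ and $2\le j\le J$ there is $P\in\Pi_q$ with
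\begin{equation}\label{eq:poly}
|F_0-P|\le r_j^s\quad\text{and}\quad|\nabla(F_0-P)|\le r_j^{s-1}\qquad\text{on }\rB(z,3r_j).
\end{equation}
Then there is a linear space $V$ of simple Borel functions on $Q$, with
\begin{equation}\label{eq:dimprop}
\dim V\le C\Big(2^{Jd}+\frac1w+\max_{3\le j\le J}r_j^{-d}\min\Big\{\Big(\frac{r_j}{r_J}\Big)^s,\frac{r_j}w\Big\}\Big),
\end{equation}
that has the following property. Let $F\in C^1(\Omega)$ satisfy
\begin{equation}\label{eq:close}
|F-F_0|\le r_J^s\quad\text{and}\quad|\nabla(F-F_0)|\le r_J^{s-1}.
\end{equation}
Let $u$ be dominated by $F$ on $\Omega$, and uniformly within $\zeta$ of an element of $\Pi_q$ on each set $\rB(y,w)\cap\Omega$, $y\in\Omega$. Then $\sup_Q|u-g|\le CMr_J^s+\zeta$ for some $g\in V$.

An empty maximum is zero. The constant $C$ depends only on $d,q,s$, and stays bounded for $s$ in compact subsets of $(1,\infty)$.
\end{prop}

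\begin{proof}
\noindent\underline{\textit{Step 1: Sorting the points by scale.}}
Put $S_1=Q$. For $2\le j\le J$, let $S_j$ be the set of $x\in Q$ for which there is a point $y$, called a witness, such that
\[
|y-x|\le r_j,\qquad|F_0(y)-F_0(x)|\le16r_j^s,\qquad|\nabla F_0(y)|\le16r_j^{s-1}.
\]
These sets are compact and decrease with $j$. So $Q$ is the disjoint union of $S_J$ and the sets $S_{j-1}\setminus S_j$, $2\le j\le J$. Let $Z_j$ be a maximal subset of $S_{j-1}\setminus S_j$ whose points are more than $r_j$ apart. Partition $S_{j-1}\setminus S_j$ into Borel sets $E_z\subset\rB(z,r_j)$, $z\in Z_j$.

We construct a space on each $E_z$ and a space on $S_J$, and let $V$ be their direct sum. No choice will depend on $F$ or $u$.

To work near $z\in Q$ at scale $r_j$, we take $P$ from \eqref{eq:poly} and \emph{normalize}: each of the functions $G=F_0,F,P,u$ is replaced by $x\mapsto r_j^{-s}G(z+r_jx)$. Domination is preserved. With $\theta=(r_J/r_j)^s\le1$, we then have on $\rB_3$
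\[
|F_0-P|\vee|\nabla(F_0-P)|\le1,\qquad|F-P|\vee|\nabla(F-P)|\le2,\qquad|F-F_0|\le\theta .
\]

\noindent\underline{\textit{Step 2: The space on $E_z$, for $z\in Z_j$.}}
Normalize. We claim that $E_z\subset W_P$. Indeed, let $x\in E_z$, $|y-x|\le1$ and $|P(y)-P(x)|\le14$. Then $|F_0(y)-F_0(x)|\le16$. Since $x\notin S_j$, we get $|\nabla F_0(y)|>16$, so $|\nabla P(y)|>14$.

Take one of the sets $U$ of Lemma~\ref{lem:regular}, and split $E_z\cap U$ into the bands
\[
E^i=E_z\cap U\cap\{i\theta\le F_0<(i+1)\theta\},\qquad i\in\mathbb Z .
\]
Finitely many are nonempty. For each of these, Lemma~\ref{lem:regular}(a) provides $y_i\in\Gamma_U$ with $F_0(y_i)\in F_0(E^i)$. By Lemma~\ref{lem:regular}(b),
\begin{equation}\label{eq:band}
|u(x)-u(y_i)|\le M|F(x)-F(y_i)|\le3M\theta,\qquad x\in E^i .
\end{equation}
If $j\ge3$, there are at most $C/\theta$ nonempty bands. To see this, note that each $x\in E_z$ lies in $S_{j-1}$. Its witness $y$ belongs to $\rB_3$ and satisfies $|\nabla P(y)|\le A$ and $|P(y)-P(x)|\le A$, where $A=2^{s+4}+2$. By Lemma~\ref{lem:singular}(a), $P(E_z)$ is covered by $C$ unit intervals, and hence so is $F_0(E_z)$.

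Return to the original coordinates. The curves forming $\Gamma_U$ have total length at most $(N+1)r_j$. Cover them by at most $C(1+r_j/w)$ balls of radius $w$ centred on $\Gamma_U$, and let $k(i)$ be the index of a ball containing $y_i$. On $E_z\cap U$, use the linear space
\[
\Big\{\sum_ip_{k(i)}(y_i)\one_{E^i}:\ p_k\in\Pi_q\text{ for each ball }k\Big\}.
\]
Its dimension is at most $C(1+r_j/w)$, and also at most the number of nonempty bands. If $p_k$ approximates $u$ within $\zeta$ on the $k$th ball, then by \eqref{eq:band} the corresponding function approximates $u$ within $3Mr_J^s+\zeta$ on $E_z\cap U$. Summing over the at most $N$ sets $U$, the dimension used on $E_z$ is at most
\begin{equation}\label{eq:localdim}
C(1+1/w)\quad\text{if }j=2,\qquad C\big(1+\min\{(r_j/r_J)^s,\,r_j/w\}\big)\quad\text{if }j\ge3 .
\end{equation}

\noindent\underline{\textit{Step 3: The space on $S_J$.}}
Cover $Q$ by at most $C2^{Jd}$ balls $\rB(z,r_J)$ with $z\in Q$, and normalize in one of them. A point $x\in S_J$ of this ball has a witness $y\in\rB_2$ with $|\nabla P(y)|\le17$ and $|P(y)-P(x)|\le18$. By both parts of Lemma~\ref{lem:singular}, these points $x$ are covered by $C$ compact sets, depending only on $P$, on each of which the normalized $u$ oscillates by at most $3NM$. In the original coordinates, $S_J$ thus has a Borel partition into at most $C2^{Jd}$ sets on which $u$ oscillates by at most $3NMr_J^s$. Use the span of their indicator functions.

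\smallskip\noindent\underline{\textit{Step 4: Packing across scales.}}
We show that
\begin{equation}\label{eq:packing}
\sum_{j=2}^J|Z_j|\,r_j^d\le C .
\end{equation}
Each term is clearly bounded. The point is that the number of scales does not appear, which avoids a logarithm when $s=d$.

Let $z\in Z_j$, and let $P$ satisfy \eqref{eq:poly}. Since $z$ is not its own witness at scale $r_j$, we have $|\nabla F_0(z)|>16r_j^{s-1}$. Let $z'$ maximize $|\nabla P|$ on $\rB(z,r_j)$, and put $\mu=|\nabla P(z')|\ge15r_j^{s-1}$. By scaling and the equivalence of norms on $\Pi_q$, the Hessian of $P$ is bounded by $C\mu/r_j$ on $\rB(z,2r_j)$. So there is $c=c(d,q)\in(0,1/2]$ such that $|\nabla P|\ge\mu/2$ on $\rB(z',2cr_j)$. Consequently
\begin{equation}\label{eq:hole}
|\nabla F_0|>r_j^{s-1}\quad\text{on }\rB(z',2cr_j).
\end{equation}
Put $O_z=\rB(z',cr_j)$. Then $O_z\subset\rB(z,2r_j)\subset\Omega$.

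Let $j_0\ge1$ be the smallest integer with $4\cdot2^{-j_0}<c$ and $16\cdot2^{(1-j_0)(s-1)}\le1$. Let $\tilde z\in Z_i$ with $i\ge j+j_0$. Since $\tilde z\in S_{i-1}$ and $i-1\ge2$, there is a point $y$ with $|y-\tilde z|\le2r_i$ and
\[
|\nabla F_0(y)|\le16(2r_i)^{s-1}\le r_j^{s-1}.
\]
By \eqref{eq:hole}, $|y-z'|>2cr_j$. As $O_{\tilde z}\subset\rB(y,4r_i)$ and $4r_i<cr_j$, the balls $O_{\tilde z}$ and $O_z$ are disjoint.

At a single scale $j$, a point lies in at most $5^d$ of the balls $O_z$, because $Z_j$ is $r_j$-separated. Over all scales it therefore lies in at most $5^dj_0$ of them. Integrating over $\Omega$ gives \eqref{eq:packing}.

Summing \eqref{eq:localdim} over $z$ and $j$ with the help of \eqref{eq:packing}, and adding the dimension used in Step~3, we obtain \eqref{eq:dimprop}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\

\smallskip\noindent\underline{\textit{Step 1: Domination on closed cells.}}
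Let $\cA$ be a cell. By (i), $u$ has a bounded gradient on the convex set $\cA$, so it is Lipschitz there. For a Lipschitz path $c$ in $\cA$, the chain rule gives $|(u\circ c)'|\le M|(f\circ c)'|$ almost everywhere. Hence $u$ is dominated by $f$ on $\cA$.

Extend $u|_{\cA}$ continuously to $\overline{\cA}$. Given a Lipschitz path $c$ in $\overline{\cA}$ and $x_0\in\cA$, apply \eqref{eq:dom} to $(1-t)c+tx_0$ and let $t\downarrow0$. Since $\nabla f$ is continuous on $[0,1]^d$, this shows that $u$ is dominated by $f$ on $\overline{\cA}$. By continuity, (ii) also holds on subsets of $\overline{\cA}$, with $CM_1$ in place of $M_1$.

Triangulate each closed cell using only its vertices. This gives at most $CL$ simplices, each of diameter at most $\rho=KL^{-1/d}$. Their boundaries are null sets, so it suffices to construct a space on the interior of each simplex and to take the direct sum.

\smallskip\noindent\underline{\textit{Step 2: Folding away the boundary.}}
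Let $T$ be one of the simplices, with vertices $v_0,\dots,v_d$. The polynomial $\vartheta(t)=(2+3t-t^3)/4$ maps $[-2,2]$ into $[0,1]$, and maps $(-1,1)$ homeomorphically onto $(0,1)$. Define
\[
\pi(x)=v_0+\sum_{i=1}^d\vartheta(x_1)\cdots\vartheta(x_i)\,(v_i-v_{i-1}).
\]
The map $\pi$ is polynomial of degree at most $3d$. It maps $\Omega$ into $T$, is $C\rho$-Lipschitz on $\Omega$, and is a homeomorphism from the interior of $Q$ onto that of $T$.

Let $J\ge2$ be the smallest integer with $\rho2^{-J}\le\eta^{1/s}$. For a large constant $C_0$, set
\[
\Lambda=C_02^{Js}\eta\ \ge C_0\rho^s,\qquad q=3d(\lceil s\rceil-1),\qquad w=\eta^{1/\nu}/\rho .
\]
We apply Proposition~\ref{prop:multi} to $F_0=f_0\circ\pi/\Lambda$, $F=f\circ\pi/\Lambda$ and $\tilde u=u\circ\pi/\Lambda$. Its hypotheses hold for the following reasons.
\begin{itemize}
\item Let $p$ be the Taylor polynomial of $f_0$ at $\pi(z)$, of degree $\lceil s\rceil-1$, and let $P=p\circ\pi/\Lambda\in\Pi_q$. On $\rB(z,3r_j)$ we have $|F_0-P|\le C(\rho r_j)^s/\Lambda$ and $|\nabla(F_0-P)|\le C\rho(\rho r_j)^{s-1}/\Lambda$. This gives \eqref{eq:poly} if $C_0$ is large enough.
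\item We have $|F-F_0|\le\eta/\Lambda=r_J^s/C_0$. By Lemma~\ref{lem:holder}(b),
\[
|\nabla(F-F_0)|\le C\rho\,\eta^{1-1/s}/\Lambda\le C2^J\eta/\Lambda=(C/C_0)\,r_J^{s-1}.
\]
This gives \eqref{eq:close} if $C_0$ is large enough.
\item By Step~1, $\tilde u$ is dominated by $F$ on $\Omega$. The image of $\rB(y,w)\cap\Omega$ under $\pi$ has diameter at most $C\eta^{1/\nu}$, so by (ii) we may take $\zeta=CM_1\eta/\Lambda$.
\end{itemize}
Transport the resulting space to the interior of $T$ by $\pi^{-1}$. It contains a function within $\Lambda(CMr_J^s+\zeta)\le CM_1\eta$ of $u$.

\smallskip\noindent\underline{\textit{Step 3: The dimension.}}
Write $\kappa=\kappa(\nu,s)$. If $J=2$, the bound \eqref{eq:dimprop} is at most $C(1+\rho\eta^{-1/\nu})$. If $J\ge3$, then $\rho r_J>\eta^{1/s}/2$, and so $2^{Jd}\le C\rho^d\eta^{-d/s}\le C\rho^d\eta^{-\kappa}$. Substituting $t=\rho r_j$, the maximum in \eqref{eq:dimprop} is at most
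\[
C\rho^d\sup_{t\ge\eta^{1/s}/2}\min\big\{t^{s-d}\eta^{-1},\ t^{1-d}\eta^{-1/\nu}\big\}.
\]
If $s\le d$, the first entry of the minimum is nonincreasing in $t$, and the supremum is at most $C\eta^{-d/s}=C\eta^{-\kappa}$. If $s>d$, the first entry increases and the second does not. They are equal at $t=\eta^{(1-1/\nu)/(s-1)}$, where their value is $\eta^{-\kappa}$.

In all cases the dimension used on $T$ is at most $C(\rho^d\eta^{-\kappa}+\rho\eta^{-1/\nu}+1)$. Summing over at most $CL$ simplices gives \eqref{eq:dim}. The asserted uniformity in $s$ follows from that in Proposition~\ref{prop:multi} and Lemma~\ref{lem:holder}(b).\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\eps^2\le1$ be the largest of the four terms of $\Psi$. Then
\begin{equation}\label{eq:budget}
\eps^{-\ds/\alpha}+L^{1-1/d}\eps^{-1/\alpha}+L\le3\nT\eps^2,\qquad\eps^{-d/\beta}\le(\nS+\nT)\eps^2 .
\end{equation}
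In particular $\log(2/\eps)\lesssim\nT\eps^2$. A cell meets at most $(2+KL^{-1/d}2^j)^d$ dyadic cubes of side $2^{-j}$, so
\begin{equation}\label{eq:pieces}
|H^{(j)}|\lesssim L+2^{jd}.
\end{equation}
We apply Lemma~\ref{lem:oracle} conditionally on the source sample. It suffices to find a candidate space with dimension $\lesssim\nT\eps^2$ and weight at most $\Delta_H+C\nT\eps^2$, containing a function $g$ with $\|g\|_\infty\le4M^2$ and $\E\|g-\fT\|_2^2\lesssim\eps^2$.

\smallskip\noindent\underline{\textit{Case 1: The regime is not rigid, and $\beta\ge\alpha$ or $\nS\le\nT$.}}
Here $\ds=d$, and \eqref{eq:budget} gives $\eps^{-d/(\alpha\wedge\beta)}\le3\nT\eps^2$. Take the space (P) with $m=\lceil\alpha\wedge\beta\rceil$ and the smallest $j\in\N$ such that $2^{-j(\alpha\wedge\beta)}\le\eps$. By Lemma~\ref{lem:basic}(a) it contains $g$ with $\|g-\fT\|_\infty\lesssim\eps$. Replacing $g$ by zero on any piece where the error exceeds $M$, we may assume $\|g\|_\infty\le2M$. The dimension and weight are as required by \eqref{eq:budget} and \eqref{eq:pieces}.

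\smallskip\noindent\underline{\textit{Case 2: $\beta<\alpha$ and $\nS>\nT$.}}
Here $\beta<\alpha=\gamma\le2$ and $\ds=d$. Let $j\le k$ be the smallest positive integers with $2^{-j\gamma}\le\eps$ and $2^{-k\beta}\le\eps$. The corresponding space (T) has dimension at most $2|H^{(j)}|\lesssim\nT\eps^2$, and $j+k\lesssim\log(2/\eps)$.

For each $R\in H^{(j)}$, apply \eqref{eq:transfer} at a point of $R$. This gives constants $|a_R|\le M$ and $|b_R|\le M+M^2$ with
\begin{equation}\label{eq:affine}
|\fT-a_R\fS-b_R|\lesssim\eps\quad\text{on }R.
\end{equation}
Let $g=a_R\wh f_{\cS}^{H,k}+b_R$ on $R$. Then $\|g\|_\infty\le4M^2$.

For $R'\in H^{(k)}$ contained in $R$, let $e(R')$ be the error of best uniform approximation of $\fS$ on $R'$ by affine functions. Since $\beta=\bS\vee\bT<2$, at least one of $\fS,\fT$ is within $C\eps$ of an affine function on $R'$. In both cases
\[
|a_R|\,e(R')\lesssim\eps ,
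\]
where in the second case we use \eqref{eq:affine}. A best approximation is bounded by $2M$ on $R'$, because $e(R')\le M$. Lemma~\ref{lem:oracle}, applied with regression function $\fS\one_{R'}$, therefore gives
\[
\E\int_{R'}(\wh f_{\cS}^{H,k}-\fS)^2\lesssim\operatorname{vol}(R')\,e(R')^2+\frac1{\nS}.
\]
Multiply by $a_R^2$ and sum over $R'$. By \eqref{eq:affine}, \eqref{eq:pieces} and \eqref{eq:budget},
\[
\E\|g-\fT\|_2^2\lesssim\eps^2+\frac{L+\eps^{-d/\beta}}{\nS}\lesssim\eps^2 .
\]

\noindent\underline{\textit{Case 3: The rigid regime.}}
Here $1<\alpha<\bS=\beta$. For $k\in\N$, put $\nu=\lfloor k\alpha\rfloor/k$ and $s=\lfloor k\bS\rfloor/k$. There is $k_0=k_0(\alpha,\bS)$ such that, for all $k\ge k_0$, we have $1<\nu<s$ and $s$ lies in a fixed compact subset of $(\lceil\bS\rceil-1,\bS]$. For such $k$, $\fS\in\Hol(s,\sqrt dM;[0,1]^d)$. Choose $f_0\in\cN_{s,k}$ within $2^{-k}$ of $\fS$.

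By Lemma~\ref{lem:basic}, the pair $(f,u)=(\fS,\fT)$ satisfies (i) and (ii) of Theorem~\ref{thm:approx}. The constant $M_1$ is independent of $k$, since $\nu\le\alpha$ and only $h\le\sqrt d$ matters. Thus $V(H,\nu,s,2^{-k},f_0)$ contains $g$ with $\|g-\fT\|_\infty\le C_22^{-k}$, where $C_2$ is independent of $k$. Take the smallest $k\ge k_0$ with $C_22^{-k}\le\eps$. Then $\|g\|_\infty\le M+1$ and $2^k\lesssim1/\eps$.

The function $\kappa$ is locally Lipschitz, so
\[
|\kappa(\nu,s)-\ds/\alpha|+|1/\nu-1/\alpha|\le C/k .
\]
Hence $2^{k\kappa(\nu,s)}\lesssim\eps^{-\ds/\alpha}$ and $2^{k/\nu}\lesssim\eps^{-1/\alpha}$. By \eqref{eq:dim} and \eqref{eq:budget}, the dimension is $\lesssim\nT\eps^2$. By Lemma~\ref{lem:holder}(a),
\[
\log|\cN_{s,k}|\lesssim2^{kd/s}\le2^{k\kappa(\nu,s)}\lesssim\nT\eps^2 .
\]
Finally $k(1+\nu+s)\lesssim\log(2/\eps)$, so the weight is also as required.\qed

\section{Proofs of Section 3.3: Lower bounds}

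\subsection{Proof of Theorem~\ref{thm:lower}}
We use Assouad's method in the following form.

\begin{lem}\label{lem:assouad}
Let $\psi_1,\dots,\psi_N$ be functions for which the sets $\{\psi_k\ne0\}$ are disjoint, and put $\fT^\omega=\sum_k\omega_k\psi_k$ for $\omega\in\{0,1\}^N$. Suppose that $(\fS^\omega,\fT^\omega)\in\cF$ for all $\omega$, where either $\fS^\omega$ does not depend on $\omega$ and $n=\nT$, or $\fS^\omega=\fT^\omega$ and $n=\nS+\nT$. If $\max_k\|\psi_k\|_2^2\lesssim1/n$, then $\mathfrak R(\cF)\gtrsim\sum_k\|\psi_k\|_2^2$.
\end{lem}

\begin{proof}
Given $\wh f$, let $\wh\omega_k\in\{0,1\}$ minimize the $L^2$ distance between $\wh f$ and $\wh\omega_k\psi_k$ on $\{\psi_k\ne0\}$. Then
\[
\|\wh f-\fT^\omega\|_2^2\ge\tfrac14\sum_k\|\psi_k\|_2^2\,\one\{\wh\omega_k\ne\omega_k\}.
\]
If two vectors $\omega$ differ only in coordinate $k$, the Kullback--Leibler divergence between the two laws of the data is at most $np_{\max}\|\psi_k\|_2^2/(2\sigma_0^2)\le C$. The two error probabilities of any test between them then sum to at least $e^{-C}/2$ \cite[Lemma~2.6]{Tsy}. Averaging over $\omega$ gives the result.
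\end{proof}

Membership in the model will be checked with two observations. Below, $c>0$ is a sufficiently small constant.
\begin{itemize}
\item[(O1)] Let $h\le1$, and let $g$ be smooth, with derivatives of order $j$ bounded by $Cch^{s-j}$ for $0\le j\le\lceil s\rceil$. Then $g\in\Hol(s',C'c;[0,1]^d)$ for every $0<s'\le s$. Indeed, with $m=\lceil s'\rceil-1$, the increments of the derivatives of order $m$ are at most $C'c\min\{h^{s-m},h^{s-m-1}|x-y|\}\le C'c|x-y|^{s'-m}$.
\item[(O2)] Let $\gamma>1$ and $\fS,\fT\in\Hol(\gamma,Cc;E)$, with $E$ convex. If $\nabla\fT=a\nabla\fS$ and $|a|\le1$, then \eqref{eq:transfer} holds on $E$. This follows from Taylor's formula, since $\fT-a(x')\fS$ has zero gradient at $x'$. If $\gamma=1$ and $\fT\in\Hol(1,Cc;E)$, then \eqref{eq:transfer} holds with $a=0$.
\end{itemize}
Fix nonzero functions $\phi\in C_c^\infty((0,1)^d)$ and $\varphi\in C_c^\infty((0,1))$.

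\medskip\noindent\textbf{Step 1: The pooled term.}
Let $n=\nS+\nT$ and $1/h=\lceil n^{1/(2\beta+d)}\rceil$. Put $\psi_k(x)=ch^\beta\phi(x/h-k)$ for $k\in\{0,\dots,1/h-1\}^d$, and take $\fS^\omega=\fT^\omega$. These pairs satisfy \eqref{eq:transfer} with $a=1$, and belong to $\cF^{\rm c}(H_0)$ by (O1). We have $\|\psi_k\|_2^2\asymp h^{2\beta+d}\le1/n$. Lemma~\ref{lem:assouad} gives a lower bound of order $h^{2\beta}\asymp n^{-2\beta/(2\beta+d)}$.

\medskip\noindent\textbf{Step 2: The target term, when the regime is not rigid or $\bS\le d$.}
Let $s=\bS$ in the rigid regime and $s=\alpha$ otherwise. In both cases $2s/(2s+d)=2\alpha/(2\alpha+\ds)$. Let $1/h=\lceil\nT^{1/(2s+d)}\rceil$ and $\psi_k(x)=ch^s\phi(x/h-k)$.

If $\gamma=1$, take $\fS=0$. If $\gamma>1$, then $s\ge\bS$, and we take $\fS=\sum_k\psi_k$. In that case $\nabla\fT^\omega=\omega_k\nabla\fS$ on the support of $\psi_k$, and both gradients vanish outside these supports. By (O1) and (O2), the pairs belong to $\cF^{\rm c}(H_0)$. Lemma~\ref{lem:assouad} gives a lower bound of order $h^{2s}\asymp\nT^{-2\alpha/(2\alpha+\ds)}$.

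\medskip\noindent\textbf{Step 3: The target term, in the rigid regime with $\bS>d$.}
This construction has two scales:
\[
w=\nT^{-1/(2\alpha+\ds)},\qquad r=w^{(\alpha-1)/(\bS-1)}\in[w,1].
\]
Note that $r^{\bS-1}=w^{\alpha-1}$ and $r^{d-1}=w^{\ds-1}$. Place $\lfloor1/r\rfloor^d$ disjoint open cubes of side $r$ in $[0,1]^d$, with centres $x_k$. Fix $\chi\in C_c^\infty((0,1/2))$ with $\chi(t)=t$ on $[1/4,1/3]$. For $0\le i<\lfloor r/w\rfloor$, define
\[
\fS(x)=cr^{\bS}\sum_k\chi\Big(\frac{|x-x_k|}r\Big),\qquad
\psi_{k,i}(x)=c^2w^\alpha\varphi\Big(\frac{12(|x-x_k|-r/4)}w-i\Big).
\]
The $\psi_{k,i}$ have disjoint supports, contained in the shells $\{r/4<|x-x_k|<r/3\}$. On such a shell, the derivatives of order $j\ge1$ of $|x-x_k|$ are at most $Cr^{1-j}\le Cw^{1-j}$. Hence the derivatives of order $j$ of $\fT^\omega$ are at most $Cc^2w^{\alpha-j}$. So (O1) applies to $\fT^\omega$ with $(h,s)=(w,\alpha)$, and it applies to $\fS$ with $(h,s)=(r,\bS)$.

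On each shell both gradients are radial, with
\[
|\nabla\fS|=cr^{\bS-1}=cw^{\alpha-1},\qquad|\nabla\fT^\omega|\le Cc^2w^{\alpha-1}.
\]
Outside the shells, $\nabla\fT^\omega=0$. Thus $\nabla\fT^\omega=a\nabla\fS$ with $|a|\le Cc\le1$, and the pairs belong to $\cF^{\rm c}(H_0)$ by (O2).

Finally, $\|\psi_{k,i}\|_2^2\asymp w^{2\alpha+1}r^{d-1}=1/\nT$, and the number of pairs $(k,i)$ is of order $r^{1-d}/w$. Lemma~\ref{lem:assouad} gives a lower bound of order $w^{2\alpha}=\nT^{-2\alpha/(2\alpha+\ds)}$. This completes the proof of the first assertion of the theorem.

\medskip\noindent\textbf{Step 4: One transfer function per cell.}
Let $1/w=\lceil(\nT/L^{1-1/d})^{1/(2\alpha+1)}\rceil$. Writing $x^{(1)}$ for the first coordinate of $x$, put
\[
\fS(x)=cx^{(1)},\qquad\psi_{\ell,i}(x)=c^2w^\alpha\varphi(x^{(1)}/w-i)\,\one_{\cA_\ell}(x),\qquad1\le\ell\le L,\ 0\le i<1/w .
\]
On each cell, $\fT^\omega$ coincides with a smooth function of $x^{(1)}$ to which (O1) applies with $(h,s)=(w,\alpha)$, and $\nabla\fT^\omega=a\nabla\fS$ with $|a|\le Cc$. By (O2) the pairs belong to $\cF(H)$. The bound on cell diameters gives
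\[
\|\psi_{\ell,i}\|_2^2\lesssim w^{2\alpha+1}L^{-(d-1)/d}\le1/\nT .
\]
Since the cells cover the cube up to a null set, $\sum_{\ell,i}\|\psi_{\ell,i}\|_2^2=c^4w^{2\alpha}\int\varphi^2$. Lemma~\ref{lem:assouad} yields the third term of $\Psi$.

\medskip\noindent\textbf{Step 5: One intercept per cell.}
Take $\fS=0$ and $\psi_\ell=\sqrt{L/\nT}\,\one_{\cA_\ell}$. The pairs belong to $\cF(H)$ because $L\le\nT$. We have $\|\psi_\ell\|_2^2\lesssim1/\nT$ and $\sum_\ell\|\psi_\ell\|_2^2=L/\nT$, which yields the fourth term.

By \eqref{eq:incl}, each of the four terms of $\Psi$ is a lower bound for $\mathfrak R(\cF(H))$ up to a constant. Hence so is their sum.\qed

\subsection{Proof of Corollary~\ref{cor:growing}}
Since $\bS\le\bT\le\alpha$, we have $\ds=d$.

For the upper bound, let $\eps^2=\max\{L/\nT,\nT^{-2\alpha/(2\alpha+d)}\}$. Both $L$ and $\eps^{-d/\alpha}$ are at most $\nT\eps^2$, and hence so is their weighted geometric mean $L^{1-1/d}\eps^{-1/\alpha}$. This says that the third term of $\Psi$ is at most $\eps^2$. Theorem~\ref{thm:upper} now gives the claim when $L/\nT\le\nT^{-2\beta/(2\beta+d)}$. Otherwise, use $\fT\in\Hol(\beta,M;[0,1]^d)$. Lemma~\ref{lem:oracle}, with piecewise polynomials on a grid of mesh of order $\nT^{-1/(2\beta+d)}$, gives the risk bound $C\nT^{-2\beta/(2\beta+d)}$.

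For the lower bound, the first two terms come from Theorem~\ref{thm:lower} and \eqref{eq:incl}. For the third, let
\[
h=\max\{KL^{-1/d},\ \nT^{-1/(2\beta+d)}\}.
\]
If $h>1/2$, then $L$ is bounded, and $L/\nT$ is dominated by the second term. Otherwise put
\[
\psi_k(x)=c(\nT h^d)^{-1/2}\phi(x/h-2k),\qquad k\in\{0,\dots,\lfloor1/(2h)\rfloor-1\}^d,
\]
and $\fS=\sum_k\psi_k$. Since $(\nT h^d)^{-1/2}\le h^\beta$, (O1) applies with $s=\beta$. The supports are more than $h$ apart, so each cell meets at most one of them. On each cell, therefore, $\fT^\omega=\fS$ or $\fT^\omega=0$, and the pairs belong to $\cF^{\rm c}(H)$. As $\|\psi_k\|_2^2\asymp1/\nT$, Lemma~\ref{lem:assouad} gives a lower bound of order
\[
h^{-d}/\nT\asymp\min\{L/\nT,\ \nT^{-2\beta/(2\beta+d)}\}.
\]
This proves the corollary.\qed

\section{Technical results}

\subsection{Semialgebraic families}
A family $(W_p)_{p\in\R^k}$ of subsets of $\R^n$ is semialgebraic if $\{(p,x):x\in W_p\}$ is a semialgebraic set. We use the following classical results \cite[Chapters~2 and~9]{BCR}.
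\begin{itemize}
\item \emph{Hardt's theorem.} If $\Theta:W\to\R^l$ is continuous and semialgebraic, then $\R^l$ has a finite semialgebraic partition $(T_i)$ for which there are semialgebraic sets $E_i$ and semialgebraic homeomorphisms $h_i:T_i\times E_i\to\Theta^{-1}(T_i)$ with $\Theta(h_i(t,e))=t$.
\item A semialgebraic set has finitely many connected components, and they are semialgebraic. By Hardt's theorem their number is bounded in a semialgebraic family.
\item A compact semialgebraic set is semialgebraically homeomorphic to a finite simplicial complex.
\item A semialgebraic function of one variable is constant or strictly monotone on each interval of a finite partition of its domain.
\end{itemize}
The next lemma is a standard consequence; see \cite[Chapter~4]{YC} for part (a).

\begin{lem}\label{lem:tame}
Let $(W_p)$ be a semialgebraic family of subsets of the ball of radius $3$ centred at $0$ in $\R^n$, and let $P_p(x)$ be a polynomial in $(p,x)$. There is $N$ such that the following hold for all $p$.
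\begin{enumerate}[(a)]
\item $W_p$ has at most $N$ components. If all members of the family are compact, any two points of a component are joined in it by a Lipschitz path of length at most $N$.
\item $W_p$ has a partition into at most $N$ semialgebraic sets $U$ such that $U\cap P_p^{-1}(I)$ is connected or empty for every interval $I$, and $U$ contains a curve $\Gamma^0$ of length at most $N$ with $P_p(\Gamma^0)=P_p(U)$. Here a curve is a continuous image of an interval.
\end{enumerate}
\end{lem}

\begin{proof}
We first note that, in a semialgebraic family of maps from subsets of $\R$ into the ball, the restriction of a map to any interval on which it is continuous has uniformly bounded length. Indeed, the fibres of the coordinate functions form a semialgebraic family, so they have at most $N_0$ components. By piecewise monotonicity, a coordinate function takes all but finitely many values at most $N_0$ times. Its total variation is thus at most $6N_0$.

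(a) The bound on the number of components was recalled above. Apply Hardt's theorem to $(p,x)\mapsto p$, and identify each compact fibre $E_i$ with a finite simplicial complex. Every point of $E_i$ can be joined to a fixed vertex of its component by a segment followed by one of finitely many edge paths. The images of these paths under the maps $h_i(p,\cdot)$ form finitely many semialgebraic families, so their lengths are bounded. Concatenate two such paths and parametrize by arc length.

(b) Apply Hardt's theorem to $\Theta(p,x)=(p,P_p(x))$ on $\{(p,x):x\in W_p\}$. Fix a point $e_E$ in each component $E$ of each $E_i$. Given $p$, let $I_0$ range over the components of $\{v\in\R:(p,v)\in T_i\}$, and set
\[
U=h_i(\{p\}\times I_0\times E),\qquad\Gamma^0=h_i(\{p\}\times I_0\times\{e_E\}).
\]
These sets $U$ partition $W_p$, and their number is bounded. The set $U\cap P_p^{-1}(I)$ is homeomorphic to $(I\cap I_0)\times E$, so it is connected or empty. We have $P_p(\Gamma^0)=I_0=P_p(U)$, and the length of $\Gamma^0$ is bounded by the first paragraph.
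\end{proof}

\subsection{H\"older balls}

\begin{lem}\label{lem:holder}
Let $s>1$, $M'\ge1$ and $\eta\in(0,1]$. There is $C$, depending only on $d$, $M'$ and $\lceil s\rceil$, such that:
\begin{enumerate}[(a)]
\item $\Hol(s,M';[0,1]^d)$ contains an $\eta$-net for $\|\cdot\|_\infty$ with at most $\exp(C\eta^{-d/s})$ elements;
\item if $f,f_0$ belong to this ball and $\|f-f_0\|_\infty\le\eta$, then $|\nabla(f-f_0)|\le C\eta^{1-1/s}$ on $[0,1]^d$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is the theorem of Kolmogorov and Tikhomirov \cite{KT}. We recall the argument to exhibit the constant. On a grid of mesh $1/\lceil\eta^{-1/s}\rceil$, round each derivative of order $j<s$ to a multiple of $\eta^{1-j/s}$. By Taylor's formula, the rounded values determine the function within $C\eta$, and the values at one node leave at most $C$ possibilities at an adjacent node. The first node contributes at most $C\log(2/\eta)\le C\eta^{-d/s}$ to the logarithm of the count. Choose one function for each possible list of rounded values, and replace $\eta$ by $\eta/C$.

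For (b), let $p$ be the Taylor polynomial of $f-f_0$ at $x$, of degree $\lceil s\rceil-1$. It is bounded by $C\eta$ on a subcube of side $\eta^{1/s}$ containing $x$. By scaling and the equivalence of norms on polynomials of bounded degree, $|\nabla(f-f_0)(x)|=|\nabla p(x)|\le C\eta^{1-1/s}$.
\end{proof}

\end{document}
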